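# The Price of Fixed Routing in Collaborative Content Distribution

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the Min-Congestion problem of Zheng and Xia, each server-client pair has one fixed route, every server can serve every client, and congestion is controlled by server selection alone. We ask how well the routes can be chosen before the servers, clients and rates are known, compared with optimal multipath routing. For prescribed communicating pairs, one route per pair is known to lose a factor polynomial in the number $n$ of nodes. We show that server selection overcomes this barrier in networks with symmetric capacities. Suppose the links at each server and client have total capacity at most $\kappa\le n$ times the smallest link capacity. Then one routing table, sampled in polynomial time, is with high probability $O(\kappa\log^2 n)$-competitive on all such instances at once. If all traffic must pass through a set of nodes with pairwise connectivity at least $\kappa\ln n$ times the smallest capacity, the ratio is $O(\kappa\log n/\log 2\kappa)$. This second bound is optimal up to a constant for $\log n\le\kappa\le n^{1/4}$, and up to $O(\log\log n)$ for smaller $\kappa$. In some directed networks, every table loses a factor $n^{1/100}$, even for $\kappa=1$.**

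***Index Terms*—Content Distribution, Server Selection, Oblivious Routing, Congestion, Competitive Analysis**

## I. Introduction

The operator of a content distribution network has two ways to relieve a congested link. It can change the routes, or it can change which servers supply which clients. The first requires reconfiguring routers, while the second can be done at the application layer. Zheng and Xia [1] use only the second. Their Min-Congestion problem takes one path per server-client pair as given, and chooses the rates on these paths to minimize the worst link utilization. They mention multiple paths per pair as a direction for future work.

This paper asks how much the additional paths could gain if the single paths were chosen well. We fix one path for each ordered pair of nodes, knowing only the network. An adversary inspects this table and chooses the servers, the clients and their rates. We then solve Min-Congestion and compare its value with the best congestion achievable over all paths.

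Classical results suggest a large loss. For any single-path table in a network of maximum degree $\Delta$, some permutation demand puts $\Omega(\sqrt n/\Delta)$ routes on one link [2], [3]. This holds even in bounded-degree expanders, where logarithmic congestion is achievable. The known remedy is to install about $\log n/\log\log n$ paths per pair and choose among them adaptively [4]. In these results, however, the demand prescribes who communicates with whom. In content distribution, it prescribes only the totals at each node.

We prove that this difference changes the answer.

1. Every connected symmetric network has a single-path table that is $O(\kappa\log^2 n)$-competitive, where $\kappa$ bounds the total link capacity at a server or client in units of the smallest link capacity. In particular, the ratio is $O(\log^2n)$ in symmetric bounded-degree networks with equal capacities.
2. If all traffic meets a sufficiently well-connected set of nodes, the same table is $O(\kappa\log n/\log2\kappa)$-competitive for $\kappa\le n$. For $\kappa\le n^{1/4}$, we prove a lower bound of $\Omega(\kappa\log n/\log(\kappa\log n))$ under the same assumptions.
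3. In directed networks, a polynomial loss can be unavoidable despite server selection.

The table is sampled from Räcke's oblivious routing [5]. Sampling paths in this way, and bounding failure probabilities exponentially in the size of the demand, are ideas from [4], [6]. With only one sample per pair, many pairs may have a bad route and no alternative. Our main step shows that, apart from exceptions of small total cost, the pairs on which a dual solution can exploit bad routes form a sparse graph. An exchange argument then rematches servers and clients around that graph.

Section II formulates the question. Section III gives the table and its guarantee, and Section IV gives the lower bounds. Sections V and VI discuss related work and the remaining gaps. Three lemmas are proved in Section VII.

### A. Notation

The network $G=(N,E)$ has $n\ge3$ nodes, no parallel links, and capacities $u_e>0$, the smallest of which is $u_{\min}$. It is *symmetric* if each arc has a reverse arc of the same capacity. We then treat the two arcs as one undirected link. Our upper bounds charge the table's traffic in both directions to that link, which only strengthens them.

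For link lengths $\ell\ge0$, we write $\|\ell\|=\sum_e\ell_e$, and $\ell(W)$ for the length of a path $W$. For a pseudometric $d$ on $N$, $d(e)$ is the distance between the ends of $e$, and $d(W)=\sum_{e\in W}d(e)$. For a set $\Gamma$ of node pairs, $\Gamma[U]$ consists of the pairs with both ends in $U$. Finally, $[k]=\{1,\dots,k\}$.

## II. Problem Formulation and Motivation

### A. Fixed and Unrestricted Routing

A *table* $P$ specifies one simple path $P_{ij}$ for each ordered pair such that $i$ can reach $j$. The path $P_{ii}$ is empty. An *instance* consists of servers $S$ with capacities $K_i$ and clients $C$ with required rates $Q_j$, where $\sum_iK_i\ge\sum_jQ_j$. The problem of [1] is

$$
\begin{aligned}
\textbf{Min-Congestion:}\quad \min\ \ &\mu\\
\text{s.t.}\ \ &\textstyle\sum_{P_{ij}\ni e}x_{ij}\le u_e\mu &&\forall e\in E,\\
&\textstyle\sum_{j\in C}x_{ij}\le K_i &&\forall i\in S,\\
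&\textstyle\sum_{i\in S}x_{ij}=Q_j &&\forall j\in C,\\
&x\ge0.
\end{aligned}
$$

Let $\mu_P$ be its value, and let $\mathcal X$ be the set of $x$ satisfying the last three constraints. Let $\mu^*$ be the value when each pair may split its traffic over all paths. A table is *$R$-competitive* on a class of instances if $\mu_P\le R\mu^*$ on each of them.

Our bound involves two further parameters. Fix an optimal multipath solution, and let $z_v$ be its net outflow at node $v$. The *peak rate* is $r=\max_v|z_v|$. It is at most the largest $K_i$ or $Q_j$.

A *hub set* is a nonempty set $H\subseteq N$ that meets every path from a server to a different client. Its *width* $\lambda$ is the minimum capacity of a cut separating two nodes of $H$, with $\lambda=\infty$ if $|H|=1$.

**Remark 1** In a connected symmetric network, $N$ is always a hub set, of width at least $u_{\min}$. If each server is attached to a backbone router by a single link, those routers form a hub set, wherever the clients are located.

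### B. Motivation: Shortest Paths Are Not Enough

Let $B_k$ consist of two nodes $v,v'$ joined by $k$ two-link paths with distinct middle nodes and unit capacities. Attach $k$ servers to $v$ and $k^2$ candidate clients to $v'$, all by unit links.

Suppose the next hop at $v$ depends only on the destination, as in ordinary shortest-path forwarding. Then some $k$ clients are reached through the same middle node. Activate these clients and set all $K_i=Q_j=1$. We obtain $\mu^*=1$ and $\mu_P=k=\Omega(\sqrt n)$.

Thus a good route must depend on both endpoints, so that a client can change its route by changing its server.

## III. The Sampled Routing Table

Throughout this section, $G$ is connected and symmetric.

### A. The Algorithm

A *decomposition tree* $T$ has the nodes of $G$ as its leaves. Each tree node is mapped to a node of $G$, and each leaf to itself. Each tree edge $f$ is mapped to a path $W_f$ between the images of its ends. Deleting $f$ partitions the leaves, and $\mathrm{cap}(f)$ denotes the capacity of that cut in $G$.

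Räcke [5] computes in polynomial time a distribution over decomposition trees such that

$$\mathbb E\sum_{f:\,e\in W_f}\mathrm{cap}(f)\le\alpha u_e\quad\forall e\in E,\qquad\alpha=O(\log n).\tag{1}$$

**Algorithm 1** Sampled Routing Table

Independently for each ordered pair $(a,b)$ of distinct nodes:

- Draw a tree $T$ from this distribution.
- Concatenate the paths $W_f$ along the tree path $T[a,b]$.
- Erase cycles, and let $P_{ab}$ be the result.

For lengths $\ell\ge0$, define

$$d_\ell(a,b)=\mathbb E\sum_{f\in T[a,b]}\ell(W_f).$$

This is a pseudometric. It is linear in $\ell$ and does not depend on the sampled table. Moreover,

$$\mathbb E\,\ell(P_{ab})\le d_\ell(a,b),\qquad \sum_eu_ed_\ell(e)\le\alpha\sum_eu_e\ell_e.\tag{2}$$

The second inequality follows from (1), since its left side equals $\mathbb E\sum_f\mathrm{cap}(f)\ell(W_f)$.

### B. The Performance Guarantee

**Theorem 1 (Price of Fixed Routing):** There is an absolute constant $c$ such that, in every connected symmetric network, the table of Algorithm 1 has the following property with probability at least $1-1/n$. For every instance, every hub set of width $\lambda$, and every $\beta\in[2,n]$,

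$$\mu_P\le c\left[\beta\ln n\left(\mu^*+\frac{r\ln n}{\lambda}\right)+\frac{\ln n}{\ln\beta}\cdot\frac r{u_{\min}}\right].\tag{3}$$

The table does not depend on the instance, the hub set or $\beta$. Every client receives its full rate, and no server capacity is exceeded.

**Corollary 2:** Suppose the table satisfies (3), and the links at each server and each client have total capacity at most $\kappa u_{\min}$.

(a) We have $\mu_P=O(\kappa\log^2n)\,\mu^*$.

(b) If $\kappa\le n$ and some hub set has width at least $\kappa u_{\min}\ln n$, then $\mu_P=O(\kappa\log n/\log2\kappa)\,\mu^*$.

*Proof:* The assumption gives $r\le\kappa u_{\min}\mu^*$. For (a), take $H=N$ and $\beta=2$. For (b), we have $r\ln n/\lambda\le\mu^*$. Take $\beta=\max\{2,\sqrt\kappa\}$, so that $\beta=O(\kappa/\log2\kappa)$ and $\ln\beta=\Omega(\log2\kappa)$. ■

### C. The Analysis of Congestion

For an integer $\eta\in[1024,1024n]$, put

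$$s=\frac{320\ln n}{\ln\eta},\qquad\sigma=100\ln n.$$

Then $1\le s\le\sigma/2$. We have not optimized the constants.

A *pattern* on a node set $U$ is a set of the form

$$F=\{(a,b)\in A\times B:\ \xi(a)<\xi(b)\text{ in every coordinate}\},$$

where $A,B$ partition $U$ and $\xi:U\to\mathbb R^3$. A pattern may contain quadratically many pairs, yet it is described by $O(\log n)$ bits per node. The first lemma is the only property of the random table that we use.

**Lemma 3 (Sampling):** With probability at least $1-1/n$, the following holds for all $\eta$ as above, all $\ell\ge0$ and all $\theta>0$. If $F$ is a pattern on $U\ne\emptyset$ with $|F|\ge s|U|$, and

$$\ell(P_{ab})\ge\max\{\theta,\eta d_\ell(a,b)\}\quad\forall(a,b)\in F,$$

then $|F|\le s\|\ell\|/\theta$.

The second lemma finds a permutation that moves points little and avoids a sparse set of pairs, except on one complete block.

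**Lemma 4 (Exchange):** Let $\Gamma\subseteq[k]\times[k]$ satisfy $|\Gamma\cap(I\times J)|\le2\sigma m$ whenever $|I|=|J|=m$. Let $t_1\le\dots\le t_k$. There is a permutation $\pi$ such that, with $Z=\{i:(i,\pi(i))\in\Gamma\}$,

$$Z\times\pi(Z)\subseteq\Gamma,\qquad\sum_i|t_i-t_{\pi(i)}|\le8\sigma(t_k-t_1).$$

The third lemma arranges the hubs on a short line.

**Lemma 5 (Hub Tour):** Let $H$ have width $\lambda$, let $d$ be a pseudometric on $N$, and put $\Lambda=\sum_eu_ed(e)$. There is a map $t:H\to[0,8\Lambda/\lambda]$ with $d(h,h')\le|t(h)-t(h')|$ for all $h,h'\in H$.

These lemmas are proved in Section VII. We now combine them to handle unit rates.

**Proposition 6:** Suppose the table satisfies Lemma 3. Let $a_1,\dots,a_k,b_1,\dots,b_k$ be distinct nodes, let $H$ have width $\lambda$, and let $W_j$ be an $a_j$–$b_j$ path meeting $H$. Fix $\ell\ge0$, and put $d=d_\ell$ and $\Lambda=\sum_eu_ed(e)$. Then

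$$\min_\pi\sum_i\ell(P_{a_ib_{\pi(i)}})\le\eta\sum_jd(W_j)+\frac{64\eta\sigma\Lambda}{\lambda}+4s\|\ell\|.\tag{4}$$

*Proof:* Let $\Phi$ be the left side. By duality for the assignment problem, there are potentials $\varphi$ such that

$$g_{ij}:=\varphi(b_j)-\varphi(a_i)\le\ell(P_{a_ib_j})\le\|\ell\|$$

and $\Phi=\sum_j\varphi(b_j)-\sum_i\varphi(a_i)$. Thus $\Phi=\sum_ig_{i\pi(i)}$ for *every* permutation $\pi$. We will choose one for which this sum can be bounded.

Pick $h_j\in H$ on $W_j$, and let $t_j=t(h_j)$ as in Lemma 5. Renumber the pairs so that $t_1\le\dots\le t_k$. Put $\omega_j=d(a_j,h_j)$ and $\omega'_j=d(h_j,b_j)$. Then $\omega_j+\omega'_j\le d(W_j)$, and

$$D_{ij}:=\omega_i+|t_i-t_j|+\omega'_j\ge d(a_i,b_j).$$

We identify $(i,j)$ with the node pair $(a_i,b_j)$. For $\theta>0$, define the bipartite graph

$$\Gamma_\theta=\{(i,j):g_{ij}>\theta\text{ and }g_{ij}>\eta D_{ij}\}.$$

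Each induced subgraph $\Gamma_\theta[U]$ is a pattern, with labels

$$
\begin{aligned}
\xi(a_i)&=\big(\varphi(a_i)+\theta,\ \ \varphi(a_i)+\eta(\omega_i+t_i),\ \ \varphi(a_i)+\eta(\omega_i-t_i)\big),\\
\xi(b_j)&=\big(\varphi(b_j),\ \ \varphi(b_j)-\eta(\omega'_j-t_j),\ \ \varphi(b_j)-\eta(\omega'_j+t_j)\big).
\end{aligned}
$$

Hence Lemma 3 gives

$$|\Gamma_\theta[U]|\ge s|U|\quad\Longrightarrow\quad|\Gamma_\theta[U]|\le s\|\ell\|/\theta.\tag{5}$$

*1) Paying for the dense parts.* Let $X_\theta$ be the union of all sets $U$ for which $\Gamma_\theta[U]$ has minimum degree at least $\sigma$. It spans at least $\sigma|X_\theta|/2\ge s|X_\theta|$ edges. By (5),

$$|X_\theta|\le\frac{2s\|\ell\|}{\sigma\theta}.$$

The set $X_\theta$ shrinks as $\theta$ grows. Let $p_i=\sup\{\theta:a_i\in X_\theta\}$, with $p_i=0$ if there is no such $\theta$. The $m$th largest $p_i$ is then at most $2s\|\ell\|/(\sigma m)$, so

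$$\sum_ip_i\le\frac{2s(1+\ln n)}\sigma\|\ell\|\le s\|\ell\|.\tag{6}$$

*2) The remaining pairs are sparse.* Let

$$\Gamma=\{(i,j):g_{ij}>p_i\text{ and }g_{ij}>\eta D_{ij}\}.$$

Suppose $\Gamma[U]$ has minimum degree at least $\sigma$ for some $U\neq\emptyset$. Take its edge $(i,j)$ with the smallest $g_{ij}$, and choose $\theta\in(p_i,g_{ij})$. Then $\Gamma[U]\subseteq\Gamma_\theta$, so $a_i\in X_\theta$. This contradicts $\theta>p_i$.

Deleting vertices of degree less than $\sigma$ one at a time now shows that $|\Gamma[U]|\le\sigma|U|$ for all $U$. Let $\pi$ and $Z$ be given by Lemma 4. For $i\notin Z$, we have $g_{i\pi(i)}\le p_i+\eta D_{i\pi(i)}$. By (6) and $t_k-t_1\le8\Lambda/\lambda$,

$$\sum_{i\notin Z}g_{i\pi(i)}\le s\|\ell\|+\eta\sum_jd(W_j)+\frac{64\eta\sigma\Lambda}\lambda.\tag{7}$$

*3) The leftover block.* Sort the nodes $a_i$, $i\in Z$, by increasing potential. Sort the nodes $b_j$, $j\in\pi(Z)$, by decreasing potential. Let $\gamma_m$ be the $m$th potential in the second list minus the $m$th in the first. Then $\sum_{i\in Z}g_{i\pi(i)}=\sum_m\gamma_m$, and each $\gamma_m\le\|\ell\|$.

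The first $m$ nodes of each list together span $m^2$ pairs. All lie in $\Gamma$ and have $g_{ij}\ge\gamma_m$. If $m\ge2s$ and $\gamma_m>0$, then (5), with $\theta\uparrow\gamma_m$, gives $\gamma_m\le s\|\ell\|/m^2$. Therefore

$$\sum_{i\in Z}g_{i\pi(i)}\le2s\|\ell\|+\sum_{m\ge2s}\frac{s\|\ell\|}{m^2}\le3s\|\ell\|.$$

Adding this to (7) proves (4). ■

*Proof of Theorem 1:* Assume the conclusion of Lemma 3, and take $\eta=512\lceil\beta\rceil$. If $r=0$, every client can serve itself and $\mu_P=0$. So assume $r>0$. By the minimax theorem,

$$\mu_P=\max_{\ell\ge0:\ \sum_eu_e\ell_e=1}\ \min_{x\in\mathcal X}\ \sum_{i,j}x_{ij}\ell(P_{ij}).\tag{8}$$

Fix such an $\ell$. Then $\|\ell\|\le1/u_{\min}$, and $\Lambda\le\alpha$ by (2).

Let $y$ be the net link flow of the optimal multipath solution. Orient the links so that $0\le y_e\le\mu^*u_e$. Consider the flows $y'$ with $0\le y'_e\le\lceil y_e/r\rceil$ whose net outflow at each $v$ lies between $\lfloor z_v/r\rfloor$ and $\lceil z_v/r\rceil$. They form a polytope that contains $y/r$ and is integral by total unimodularity. Hence $y/r$ is the mean of a random integral flow $y'$ of this kind.

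Each such $y'$ has net outflow $1$ at some nodes with $z_v>0$, net outflow $-1$ at equally many nodes with $z_v<0$, and net outflow $0$ elsewhere. Decomposing it gives paths $W_j$ with distinct endpoints and

$$\sum_jd_\ell(W_j)\le\sum_ey'_ed_\ell(e).$$

Each $W_j$ leads from a server to a different client, so it meets $H$. Proposition 6 supplies a matching between the endpoints that satisfies (4).

Let $x$ be $r$ times the mean of this matching. A node with $z_v>0$ sends exactly $z_v$, and a node with $z_v<0$ receives exactly $-z_v$. For $v\in S\cap C$, set $x_{vv}$ to the smaller of its total sending and receiving rates in the multipath solution. All server and client totals now agree with that solution, so $x\in\mathcal X$. Averaging (4) gives

$$\sum_{i,j}x_{ij}\ell(P_{ij})\le\eta\alpha\mu^*+\frac{64\eta\sigma\alpha r}\lambda+\frac{4sr}{u_{\min}}.$$

Since $\eta=O(\beta)$, $\alpha=O(\ln n)$ and $s\le320\ln n/\ln\beta$, (8) yields (3). ■

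## IV. Lower Bounds

### A. Symmetric Networks

Given enough candidates, the adversary can find servers and clients whose routes all share a link.

**Theorem 7:** For all sufficiently large $n$ and every integer $1\le\kappa\le n^{1/4}$, there is a symmetric network on $n$ nodes in which every table has an instance satisfying the capacity and hub assumptions of Corollary 2(b), with

$$\mu^*=1,\qquad\mu_P=\Omega\!\left(\frac{\kappa\log n}{\log(\kappa\log n)}\right).$$

*Proof:* Let $w\ge2$ be an integer and put $k=\kappa w$. In $B_k$, attach $kw$ candidate servers to $v$ and $wk(3k)^w$ candidate clients to $v'$, each by a link of capacity $\kappa$.

For $w=2$, this uses $O(\kappa^3)$ nodes, which is at most $n$. Take the largest $w$ that uses at most $n$ nodes, and add candidate clients to reach exactly $n$. Maximality gives $\ln n=O(w\log(\kappa w))$, and $w\le\ln n$. Thus $w=\Omega(\log n/\log(\kappa\log n))$.

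We use the counting argument of Kővári, Sós and Turán [7]. Color each server-client pair by the middle node on its route. Each client has $w$ servers of one color. The number of possible colors and server sets is at most

$$k\binom{kw}w\le k(3k)^w.$$

Hence some $w$ clients share both the color and the set of $w$ servers.

Activate these nodes with $K_i=Q_j=\kappa$. Whatever the assignment, all $\kappa w$ units cross one unit link, so $\mu_P\ge\kappa w$. Spreading the traffic over the $k$ middle nodes gives $\mu^*=1$. Finally, $\{v\}$ is a hub set of infinite width. ■

Consequently, the optimal worst-case ratio under the assumptions of Corollary 2(b) is $\Theta(\kappa\log n/\log\kappa)$ for $\log n\le\kappa\le n^{1/4}$.

### B. Directed Networks

The next construction stacks two layers of a gadget based on the matching-contractors of Assadi et al. [8], which use strings and coordinate sets with small intersections. Two layers give a server more types of route than it has clients.

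**Theorem 8:** For infinitely many $n$, there is a directed network on $n$ nodes with unit capacities in which every table has an instance with $\mu^*=1$ and $\mu_P\ge n^{1/100}$. In this instance, all $K_i=Q_j=1$, every server can reach every client, and each server and client has a single incident arc.

*Proof:* Let $L$ be large and even. Put $k=2^L$ and $D=2^{L/2+1}$, so that $D^2=4k$. For words $f_1,\dots,f_D\in[4]^L$, let $\mathrm{agr}(p,p')$ count the positions where $f_p$ and $f_{p'}$ agree, and put

$$Y(p)=\sum_{p'\ne p}2^{\mathrm{agr}(p,p')}.$$

For independent uniform words, each term has mean $(5/4)^L$. We can therefore fix words for which the average of $Y(p)$ is at most $D(5/4)^L$.

In $\Omega=[L]\times[4]\times[4]$, define

$$I_p=\{(t,f_p(t),y):t\in[L],\,y\in[4]\},\qquad J_{pq}=\{(t,f_p(t),f_q(t)):t\in[L]\}.$$

Then $J_{pq}\subseteq I_p$, $|J_{pq}|=L$, and

$$|J_{pq}\cap I_{p'}|=\mathrm{agr}(p,p'),\qquad|J_{pq}\cap J_{pq'}|=\mathrm{agr}(q,q').\tag{9}$$

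A *gate* is an arc with its own two endpoints. There is a first-layer gate $(p,\zeta)$ for each $p$ and $\zeta\in\{0,1\}^{I_p}$. There is a second-layer gate $(p,q,\zeta')$ for each $p,q$ and $\zeta'\in\{0,1\}^{J_{pq}}$. There are $k$ clients and one candidate server for each $x\in\{0,1\}^\Omega$, each with its own access arc. Add connecting arcs:

- from the access arc of $x$ to each gate $(p,x|_{I_p})$;
- from gate $(p,\zeta)$ to each gate $(p,q,\zeta|_{J_{pq}})$;
- from every second-layer gate to every client's access arc.

Then $n\le2^{16L+2}$. Each server-client path has a *type* $(p,q)$, determined by its gates.

Fix a table. Choose $(p,q)\in[D]^2$ and $z\in\{0,1\}^\Omega$ uniformly and independently. Activate all clients and the $k$ servers that agree with $z$ outside $J_{pq}$, with unit rates. These servers have distinct restrictions to $J_{pq}$. Their type-$(p,q)$ paths to distinct clients are therefore disjoint, and $\mu^*=1$.

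Call a server *lucky* if one of its $k$ table routes to the clients has type $(p,q)$. This has probability at most $k/D^2=1/4$. Whether the server is active is independent of $(p,q)$, so the expected number of lucky active servers is at most $k/4$.

By (9), a set of at most $Y(p)+Y(q)$ gates meets all paths of other types from active servers. By Markov's inequality, some outcome has both at most $k/2$ lucky active servers and $Y(p)+Y(q)\le4D(5/4)^L$. Every active server must send one unit. Hence

$$\mu_P\ge\frac{k/2}{4D(5/4)^L}\ge\frac{2^{0.178L}}{16}\ge n^{1/100}$$

for large $L$. ■

## V. Other Related Work

The closest work is that of Zuzic, Haeupler and Roeyskoe [4] on sparse semi-oblivious routing. For prescribed $\{0,1\}$ demands, they obtain a ratio of $O(\log^3n/\log\log n)$ with $O(\log n/\log\log n)$ paths per pair. They also show that asymptotically fewer paths cannot give a polylogarithmic ratio for integral routing. Their guarantee for one path per pair is polynomial. Earlier, Hajiaghayi, Kleinberg and Leighton [9] proved an $\Omega(\log n/\log\log n)$ lower bound for polynomially many paths. Since the pairs are prescribed in both papers, their lower bounds do not imply Theorems 7 and 8.

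Fully oblivious routing achieves the ratio $O(\log n)$, either with trees [5] or with a single electrical routing [10], but it splits each pair over many paths. Unsplittable transshipments [11] use one path per source-sink pair, with the paths chosen after the supplies and demands are known.

In networking, Jiang et al. [12] study the interaction between server selection and traffic engineering. Frank et al. [13] show on operational data that server selection over unchanged routes can substantially reduce link utilization. Sharma et al. [14] find that realistic joint optimization of content distribution and routing offers little benefit. We know of no earlier polylogarithmic worst-case guarantee for server selection over one demand-independent path per pair.

## VI. Conclusion

In symmetric networks where no server or client is much faster than the slowest link, server selection over one well-chosen table comes within a polylogarithmic factor of multipath routing. Only the routes need to change: the rates are still obtained by solving the Min-Congestion problem of [1]. Routes must depend on both endpoints, and the guarantee does not extend to general directed networks.

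Two gaps remain. For constant $\kappa$ and a wide hub set, the optimal ratio lies between $\Omega(\log n/\log\log n)$ and $O(\log n)$. Without a wide hub set, our upper bound is $O(\log^2n)$, and we do not know whether the second logarithm is necessary.

## VII. Proofs of the Lemmas for the Sampled Table (Algorithm 1)

### A. Proof of Lemma 3

We first replace $\ell$ by a sparse integer vector, as in Maurey's empirical method, and then take a union bound.

Suppose a table violates the lemma for some $\eta,\ell,\theta,F,U$. Put $t=|F|$. Then $1\le|U|\le t/s$ and $0<\|\ell\|/\theta<t/s$. Draw

$$M=\lceil16\|\ell\|/\theta\rceil\le17t/s$$

links independently from the distribution $\ell/\|\ell\|$, and let $\nu_e$ count the draws of $e$.

For $(a,b)\in F$, the variable $\nu(P_{ab})$ is binomial with mean $m=M\ell(P_{ab})/\|\ell\|\ge16$. By Chebyshev's inequality, it is at most $m/2$ with probability at most $1/4$. By linearity,

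$$\mathbb E\,d_\nu(a,b)=Md_\ell(a,b)/\|\ell\|\le m/\eta,$$

so $d_\nu(a,b)>4m/\eta$ with probability at most $1/4$. Thus, with probability at least $1/2$,

$$\nu(P_{ab})>\frac\eta8\,d_\nu(a,b).\tag{10}$$

Some outcome $\nu$ therefore satisfies (10) for at least $t/2$ pairs of $F$.

Now fix $\eta$, $F$ and $\nu$, and let the table be random. The events (10) are independent for distinct pairs. By (2) and Markov's inequality, each has probability at most $8/\eta$; if $d_\nu(a,b)=0$, it has probability zero. The probability that at least $t/2$ of them occur is at most

$$2^t(8/\eta)^{t/2}\le\eta^{-t/4}.$$

A pattern is determined by the name, the side and the three coordinate ranks of each of its nodes, with equal values given equal ranks. So there are at most $(2n^4+1)^{t/s}\le n^{6t/s}$ patterns on at most $t/s$ nodes. There are at most $(|E|+1)^{17t/s}\le n^{34t/s}$ choices of $\nu$.

Since $n^{40t/s}=\eta^{t/8}$, the failure probability for a given $\eta$ is at most

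$$\sum_{t\ge s}\eta^{-t/8}\le2\eta^{-s/8}=2n^{-40}.$$

Summing over at most $1024n$ values of $\eta$ gives at most $1/n$. ■

### B. Proof of Lemma 4

Choose $\pi$ to minimize $|Z|$ and, subject to that, to minimize $\sum_i|i-\pi(i)|$.

If $i,i'\in Z$ and $(i,\pi(i'))\notin\Gamma$, swapping their images would reduce $|Z|$. Hence $Z\times\pi(Z)\subseteq\Gamma$.

Fix $p\in[k-1]$. The sets $I=\{i\le p:\pi(i)>p\}$ and $I'=\{i>p:\pi(i)\le p\}$ have the same size $m$. For $i\in I$ and $i'\in I'$, swapping the images strictly reduces the second objective. It must therefore increase $|Z|$, so at least one of $(i,\pi(i'))$ and $(i',\pi(i))$ lies in $\Gamma$. Consequently,

$$m^2\le|\Gamma\cap(I\times\pi(I'))|+|\Gamma\cap(I'\times\pi(I))|\le4\sigma m.$$

The gap $t_{p+1}-t_p$ is thus counted $2m\le8\sigma$ times in $\sum_i|t_i-t_{\pi(i)}|$. Summing over $p$ proves the lemma. ■

### C. Proof of Lemma 5

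This is the standard comparison of a spanning tree with the cut relaxation (see [15]). We include the argument for completeness. The case $|H|=1$ is trivial.

Let $m(\theta)$ be the number of components of the graph on $H$ that joins nodes at distance at most $\theta$. A minimum spanning tree of $(H,d)$ has length

$$\tau=\int_0^\infty(m(\theta)-1)\,d\theta.$$

Fix $\rho$ with $m(2\rho)\ge2$. For each component at threshold $2\rho$, take all nodes of $G$ within distance $\rho$ of it. These regions are disjoint. Each separates two hubs, so its boundary has capacity at least $\lambda$.

Suppose a link $vw$ has $v$ inside a region and $w$ outside it. By disjointness, a hub nearest to $v$ belongs to that region's component. Hence

$$d(v,H)\le\rho<d(v,H)+d(v,w).$$

Each orientation of a link $e$ is therefore counted at most once for each $\rho$, and only for $\rho$ in an interval of length $d(e)$. Integrating gives

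$$\frac{\lambda\tau}2=\lambda\int_0^\infty(m(2\rho)-1)\,d\rho\le2\Lambda.$$

A walk around the spanning tree has length $2\tau\le8\Lambda/\lambda$. Let $t(h)$ be the distance travelled at the first visit to $h$. The triangle inequality completes the proof. ■
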